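\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\begin{document}
\title{Smoothed Complexity of Approximating Partition Functions of Two-State Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\begin{center}\textbf{Abstract}\end{center}

Consider two-state spin systems on $n$ vertices with degrees at most $d$ and inverse temperatures at most $J$ in absolute value. Their partition function has an FPTAS if $(d-1)\tanh J<1$ and is NP-hard to approximate if $(d-1)\tanh J>1$. We study how this threshold moves when each interaction of a worst-case system has its sign reversed independently with probability $p\le 1/2$. Let $b=1-2p$. If $(d-1)(1+(d-2)b^2)\tanh^2J<1$, we prove strong correlation decay in mean square for every graph and external field, and give a deterministic FPTAS that succeeds with high probability over the noise. If $(d-1)b^2>1$ and $(d-1)b\tanh J>1$, the noisy partition function cannot be approximated within $e^{cn}$ in polynomial time unless NP${}={}$RP. So for fixed $p<1/2$, noise multiplies the threshold by $1/(1-2p)$, up to a relative error $O(1/d)$. For zero field, large girth and accuracy $e^{\epsilon n}$, the threshold is exactly $(d-1)b\tanh J=1$ whenever $(d-1)b^2>1$.

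\medskip\noindent\textsl{Keywords:} Smoothed analysis; Strong correlation decay; Ising model; FPTAS; Computational phase transition}

\section*{1. Introduction}

The worst-case complexity of two-state spin systems is governed by a phase transition. Using Weitz's self-avoiding tree \cite{We06}, Zhang, Liang and Bai \cite{ZLB} proved strong correlation decay and obtained an FPTAS under the condition $(d-1)\tanh J<1$. Their theorem allows an arbitrary field at each vertex and an arbitrary sign on each edge. It has recently been extended to more than two states \cite{LY26}. When $(d-1)\tanh J>1$, approximation is NP-hard already for the antiferromagnetic Ising model \cite{SS14,GSV16}.

The proof in \cite{ZLB} adds the influences of the neighbors in absolute value, and the hard instances choose their signs so that these influences do add up. It is natural to ask whether the threshold survives errors in the signs. We let an adversary choose the graph, the interactions and the fields, and then reverse each interaction with probability $p$. The algorithm sees only the result. This is smoothed analysis in the sense of Spielman and Teng \cite{ST04}.

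Algorithms beyond the worst-case threshold are known for several random models. These include mean-field spin glasses \cite{BHLLR1}, spin glasses on sparse random graphs at inverse temperature of order $1/\sqrt d$ \cite{LMRW}, and the antiferromagnet on a random regular graph up to the Kesten--Stigum bound \cite{BHLLR2}. None of these models has an adversary. Helmuth et al.\ \cite{HLPRW} treat arbitrary bounded degree graphs, with random fields of large variance. In physics, the lines $(d-1)b\tanh J=1$ and $(d-1)\tanh^2J=1$, with $b=1-2p$, bound the paramagnetic phase of the biased spin glass on the regular tree at zero field \cite{CCCST}; see also \cite{VB85}. We are not aware of an earlier computational threshold for smoothed spin systems.

We show that every positive amount of noise moves the threshold. The source of the gain is cancellation between neighbors, and we capture it by averaging Weitz's recursion over all orders of the neighbors. For all graphs and fields, this gives strong correlation decay in mean square and an FPTAS when
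\[
(d-1)\tanh J<\Big(b^2+\frac{1-b^2}{d-1}\Big)^{-1/2}.
\]
At $p=0$ we recover the condition and the decay function of \cite{ZLB}. In the other direction, suppose that $(d-1)b^2>1$. We prove that approximation remains NP-hard after the noise when
\[
(d-1)\tanh J>1/b .
\]
For example, let $d=10$ and $p=0.1$. The worst-case threshold for $9\tanh J$ is $1$. After the noise there is an FPTAS below $1.21$, and the problem is hard above $1.25$.

The hardness bound is exact in the following setting. Assume again that $(d-1)b^2>1$, and consider zero-field systems of large girth. Below the line $(d-1)b\tanh J=1$, an explicit formula approximates the free energy per vertex with an error that vanishes as the girth grows. Above the line, some fixed error is NP-hard to achieve at every girth. We also prove that on trees correlation decay holds up to this line for all fields. We do not determine the exact threshold for an FPTAS on general graphs at fixed $d$.

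Section 2 contains the definitions. Correlation decay is proved in Section 3, and the algorithm is given in Section 4. Section 5 treats graphs of large girth, and Section 6 proves hardness. Section 7 discusses what remains open.

\section*{2. Notations and Definitions}

Let $G=(V,E)$ be a finite simple graph with $V=\{1,\dots,n\}$. For $\sigma\in\{\pm1\}^V$ and an edge $e=(u,v)$, write $\sigma_e=\sigma_u\sigma_v$. Every function of two spins is a constant plus linear terms plus a multiple of their product. So every two-state system without hard constraints can be put in the following form.

\hd{Definition 1.} A \emph{$(d,J)$-system} consists of a graph $G$ of maximum degree at most $d$, inverse temperatures $J_e\in[-J,J]$ and external fields $B_v\in\mathbb R$. Its Gibbs measure is
\[
P_G(\sigma)=\frac1Z\exp\Big(\sum_{e\in E}J_e\sigma_e+\sum_{v\in V}B_v\sigma_v\Big),
\]
where $Z$ is the partition function. The \emph{effective field} at $v$ is $x_v=\frac12\log\big(P_G(\sigma_v=+)/P_G(\sigma_v=-)\big)$.

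\hd{Definition 2.} (Noisy Copy) Let $\xi_e$, $e\in E$, be independent, equal to $-1$ with probability $p$ and to $+1$ otherwise. The \emph{noisy copy} of a system has inverse temperatures $K_e=\xi_eJ_e$ and the same fields $B_v$.

\medskip
Throughout, $d\ge3$, $J>0$ and a rational $p\in[0,\frac12]$ are fixed, and
\[
b=1-2p,\quad \theta=\tanh J,\quad \rho=(d-1)\big(1+(d-2)b^2\big)\theta^2,\quad \lambda=(d-1)\,\theta\max(b,\theta).
\]
Gibbs averages are written $\la\cdot\ra$, and $\E$ averages over the noise and any other randomness. The letters $C$ and $c$ denote positive constants that depend only on $d,J,p$ and may change from line to line.

\hd{Definition 3.} (Strong Correlation Decay in Mean Square) The noisy copy has this property, with decay function $f$, if the following holds. Let $\sigma_\Lambda,\eta_\Lambda$ be two configurations on $\Lambda\subset V$, fixed before the noise. Let $v\notin\Lambda$ be at distance $t$ from the set where they differ. Then
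\[
\Big(\E\big|\log P_G(\sigma_v=+\,|\,\sigma_\Lambda)-\log P_G(\sigma_v=+\,|\,\eta_\Lambda)\big|^2\Big)^{1/2}\le f(t).
\]

\hd{Definition 4.} (Smoothed FPTAS) A \emph{smoothed FPTAS} is a deterministic algorithm that receives only the noisy copy and $\epsilon,\delta\in(0,1)$. It runs in time polynomial in the input size, $\epsilon^{-1}$ and $\delta^{-1}$. For every $(d,J)$-system, its output is within a factor $e^{\epsilon}$ of the partition function of the noisy copy with probability at least $1-\delta$.

\section*{3. Strong Correlation Decay}

The main result of this section is the following.

\hd{Theorem 1.} \emph{If $\rho<1$, the noisy copy of every $(d,J)$-system has strong correlation decay in mean square, with}
\[
f(t)=4Jd\,\rho^{(t-1)/2}.
\]

The proof uses three lemmas. We identify a function on $\{\pm1\}^k$ with its multilinear extension to $[-1,1]^k$. Its value at $z$ is then its mean under independent signs with means $z_j$. The first lemma is an inequality of Efron--Stein type. Its right side is $\E(\xi_1+\dots+\xi_k)^2$, so constant functions are the worst case.

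\hd{Lemma 1.} \emph{Let $g_1,\dots,g_k$ map $\{\pm1\}^k$ into the unit ball of a real Hilbert space, and suppose that $g_i$ does not depend on the $i$-th coordinate. Put $h_i(z)=\frac12\int_{-1}^1g_i(rz)\,dr$. If $\xi_1,\dots,\xi_k$ are independent signs with mean $b\ge0$, then}
\[
\E\Big\|\sum_i\xi_ih_i(\xi)\Big\|^2\le k+k(k-1)b^2 .
\]

\hd{Proof.} Let $\E_j$ average over $\xi_j$. Writing a multilinear $h$ as $\alpha+\xi_j\partial_jh$, with $\alpha$ free of $\xi_j$, gives
\[
\|\E_j[\xi_jh]\|^2=\|b\alpha+\partial_jh\|^2=b\,\E_j\big[\xi_j\|h\|^2\big]+(1-b^2)\|\partial_jh\|^2 .
\]
For $i\ne j$, since $h_i$ is free of $\xi_i$ and $h_j$ is free of $\xi_j$,
\[
\E[\xi_iξ_j\,h_i\cdot h_j]=\E\big[\E_j[\xi_jh_i]\cdot\E_i[\xi_ih_j]\big]\le\tfrac12\E\|\E_j[\xi_jh_i]\|^2+\tfrac12\E\|\E_i[\xi_ih_j]\|^2 .
\]
So the quantity to be bounded is at most $\sum_i(U_i+V_i)$, where
\[
U_i=b\,\E\Big[\|h_i\|^2\sum_{j\ne i}\xi_j\Big],\qquad V_i=\E\|h_i\|^2+(1-b^2)\sum_j\E\|\partial_jh_i\|^2 .
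\]

The function $1-\|h_i\|^2$ is nonnegative and even. A vector $(\xi_j)_{j\ne i}$ with positive sum is at least as likely as its negative. Hence $\E[(1-\|h_i\|^2)\sum_{j\ne i}\xi_j]\ge0$, that is, $U_i\le(k-1)b^2$.

Let $\mathbf 1=(1,\dots,1)$ and $\partial_T=\prod_{j\in T}\partial_j$. Expanding $g_i$ around $rb\mathbf 1$ gives
\[
h_i(\xi)=\sum_Tc_T\prod_{j\in T}(\xi_j-b),\qquad c_T=\frac12\int_{-1}^1r^{|T|}\,\partial_Tg_i(rb\mathbf 1)\,dr .
\]
The products are orthogonal, so $V_i=\sum_T(|T|+1)(1-b^2)^{|T|}\|c_T\|^2$. By Cauchy--Schwarz, $(2|T|+1)\|c_T\|^2\le\frac12\int_{-1}^1\|\partial_Tg_i(rb\mathbf 1)\|^2dr$. Therefore
\[
V_i\le\frac12\int_{-1}^1\sum_T(1-r^2b^2)^{|T|}\,\|\partial_Tg_i(rb\mathbf 1)\|^2\,dr .
\]
By Parseval's identity, the integrand is the mean of $\|g_i\|^2$ under independent signs with mean $rb$. So $V_i\le1$. \hfill$\Box$

\medskip
Let $\phi(K,y)=\artanh(\tanh K\tanh y)$. This function is odd in $K$, bounded by $|K|$, and $|\tanh K|$-Lipschitz in $y$. Let $v$ have neighbors $u_1,\dots,u_k$, joined to it with inverse temperatures $K_1,\dots,K_k$. For signs $z=(z_j)_{j\ne i}$, let $y_i(z)$ be the effective field at $u_i$ in $G-v$, after $z_jK_j$ is added to the field at $u_j$ for each $j\ne i$. If $z$ has $l$ negative entries, put
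\[
a(z)=\frac12\int_{-1}^1\prod_{j\ne i}\frac{1+rz_j}{2}\,dr=\frac{l!\,(k-1-l)!}{k!}.
\]
These are the Shapley weights, in Owen's integral form \cite{Ow72}. They sum to $1$. The next formula is Weitz's recursion averaged over all $k!$ orders.

\hd{Lemma 2.} \emph{For every system and every vertex $v$,}
\begin{equation}\label{rec}
x_v=B_v+\sum_{i=1}^k\sum_za(z)\,\phi\big(K_i,y_i(z)\big).
\end{equation}

\hd{Proof.} For $z\in\{\pm1\}^k$, let $F(z)$ be the logarithm of the partition function of $G-v$ with $z_jK_j$ added at every $u_j$. Then
\[
x_v-B_v=\frac{F(\mathbf 1)-F(-\mathbf 1)}2=\frac12\int_{-1}^1\sum_i\partial_iF(r\mathbf 1)\,dr .
\]
On the vertices of the cube,
\[
\partial_iF(z)=\frac12\log\frac{\cosh(y_i(z)+K_i)}{\cosh(y_i(z)-K_i)}=\phi(K_i,y_i(z)).
\]
Since $\partial_iF$ is multilinear, \eqref{rec} follows. \hfill$\Box$

\medskip
Put $x_v^{(0)}=0$. Define $x_v^{(t)}$ by the right side of \eqref{rec}, with each $y_i(z)$ replaced by its own estimate of depth $t-1$. The only fields used by $x_v^{(t)}$ are those at distance less than $t$ from $v$.

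\hd{Lemma 3.} \emph{(a) For the noisy copy of a $(d,J)$-system, a vertex $v$ of degree $k$, and $t\ge1$,}
\[
\E\big(x_v-x_v^{(t)}\big)^2\le J^2\big(k+k(k-1)b^2\big)\rho^{t-1}\le J^2d^2\rho^{t-1}.
\]
\emph{(b) For any $(d,J)$-system with inverse temperatures $K_e$, and $\ell\ge0$,}
\[
\big|x_v-x_v^{(\ell+1)}\big|\le dJ\sum_\gamma\prod_{e\in\gamma}|\tanh K_e| ,
\]
\emph{where $\gamma$ runs over the self-avoiding paths with $\ell$ edges that start at $v$.}

\hd{Proof.} (a) We use induction on $t$, for all systems at once. Write $K_j=\xi_jJ_j$ for the edges at $v$. For $\zeta\in\{\pm1\}^k$, take the noisy copy of $G-v$ with $\zeta_jJ_j$ added at $u_j$ for $j\ne i$. Let $y$ be its effective field at $u_i$, let $y^{(t-1)}$ be the estimate of $y$, and put
\[
g_i(\zeta)=\phi(J_i,y)-\phi(J_i,y^{(t-1)}).
\]
We regard $g_i(\zeta)$ as a vector in the $L^2$ space of the noise on $G-v$. That noise is independent of $\xi=(\xi_1,\dots,\xi_k)$. Since $\phi$ is odd in its first argument, \eqref{rec} gives
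\[
x_v-x_v^{(t)}=\sum_i\xi_i\cdot\frac12\int_{-1}^1g_i(r\xi)\,dr .
\]
If $t=1$, then $\|g_i(\zeta)\|\le J$. If $t>1$, we apply the induction hypothesis to $u_i$, which has degree at most $d-1$ in $G-v$. It gives
\[
\|g_i(\zeta)\|^2\le\theta^2J^2(d-1)\big(1+(d-2)b^2\big)\rho^{t-2}=J^2\rho^{t-1}.
\]
Lemma 1 completes the induction.

(b) For $\ell=0$ the claim is $|x_v-B_v|\le dJ$. The induction step follows from \eqref{rec} and the Lipschitz bound on $\phi$. \hfill$\Box$

\hd{Proof of Theorem 1.} Replace the two conditions by the fields $L\sigma_u$ and $L\eta_u$ at $u\in\Lambda$. The two systems have the same estimate $x_v^{(t)}$. By Lemma 3(a), their effective fields at $v$ differ by at most $2Jd\rho^{(t-1)/2}$ in $L^2$. The function $\log P_G(\sigma_v=+)=-\log(1+e^{-2x_v})$ is $2$-Lipschitz in $x_v$. Now let $L\to\infty$. \hfill$\Box$

\medskip
On trees the weaker condition $\lambda<1$ suffices. The proof contracts the laws of the effective fields before it contracts the fields themselves. The invariance it uses is a form of the classical conformal invariance of the Dirichlet norm.

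\hd{Theorem 2.} \emph{If $\lambda<1$, the noisy copy of every $(d,J)$-system on a tree has strong correlation decay in mean square, with $f(t)=C\lambda^{t/2}$.}

\hd{Proof.} For bounded random variables $X,X'$, let $\nu$ be the difference of their laws, and put
\[
\mathcal D(X,X')^2=\sum_{k\ge1}\frac{(\E\tanh^kX-\E\tanh^kX')^2}{k}=-\iint\log\cosh(x-y)\,\nu(dx)\,\nu(dy).
\]
The equality holds because $1-\tanh x\tanh y=\cosh(x-y)/(\cosh x\cosh y)$ and $\nu$ has total mass zero. By the first expression $\mathcal D$ is a norm of $\nu$, and by the second it is translation invariant. So adding the same independent variable to $X$ and $X'$ does not increase $\mathcal D$. Hence $\mathcal D$ is subadditive over independent sums.

As before, it suffices to compare two finite fields that agree at distance less than $t$ from the root $v$. Let $x_u$ be the effective field at $u$ in its subtree. Let $M_u=\phi(K_e,x_u)$, where $e$ joins $u$ to its parent. Then $x_u-B_u$ is the sum of the independent variables $M$ of the children of $u$. Primes refer to the second field.

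We have $\tanh M_u=\tanh K_e\tanh x_u$, and $|\E\tanh^kK_e|\le\lambda/(d-1)$ for every $k\ge1$. So $\mathcal D(M_u,M_u')\le\frac{\lambda}{d-1}\mathcal D(x_u,x_u')$. Also $|M_u|\le J$. By induction, $\mathcal D(M_u,M'_u)\le C\lambda^j$ at depth $t-j$, and $\mathcal D(x_u,x'_u)\le C\lambda^j$ there if $j\ge1$. Expanding $\artanh$ and using Cauchy--Schwarz gives
\[
|\E M_u-\E M_u'|\le\Big(\sum_k\theta^{2k}/k\Big)^{1/2}\mathcal D(x_u,x_u')\le C\lambda^j
\]
for $j\ge1$. For $j=0$ the left side is at most $2J$.

Let $v_j$ be the maximum of $\E(M_u-M_u')^2$ at depth $t-j$. By independence of the children,
\[
v_{j+1}\le\theta^2\big((d-1)v_j+C\lambda^{2j}\big)\le\lambda v_j+C\lambda^{2j}.
\]
So $v_j\le C\lambda^j$, and $\E(x_v-x_v')^2\le C\lambda^t$. \hfill$\Box$

\section*{4. Approximating the Partition Function}

Let $x_j$ be the effective field at $j$ when the vertices $1,\dots,j-1$ are fixed to $+$. The chain rule for $P_G(\sigma\equiv+)$ gives
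\begin{equation}\label{tel}
\log Z=\sum_eK_e+\sum_vB_v+\sum_{j=1}^n\log(1+e^{-2x_j}).
\end{equation}
As in \cite{We06,ZLB}, we estimate each term separately.

\hd{Algorithm for the Partition Function}\\
\textbf{Input:} a noisy copy $(G,K,B)$, and $\epsilon,\delta\in(0,1)$.\\
\textbf{Output:} an estimate $\widehat Z$.
\begin{itemize}
\item[] Step 1. Let $t\ge1$ be the least integer with $2nJd\,\rho^{(t-1)/2}\le\epsilon\sqrt\delta/2$.
\item[] Step 2. For each $j$, delete the vertices $1,\dots,j-1$, and add $K_{(i,u)}$ to the field at $u$ for every edge with $i<j\le u$. Compute $x_j^{(t)}$ in this system by \eqref{rec}.
\item[] Step 3. Compute $\log\widehat Z$ from \eqref{tel}, with $x_j^{(t)}$ in place of $x_j$.
\end{itemize}

\hd{Theorem 3.} \emph{If $\rho<1$, this algorithm is a smoothed FPTAS for $(d,J)$-systems.}

\hd{Proof.} Given the noise on the deleted edges, the system in Step 2 is the noisy copy of a $(d,J)$-system. By Lemma 3(a) and Minkowski's inequality, $\log\widehat Z-\log Z$ has $L^2$ norm at most $2nJd\rho^{(t-1)/2}$. So its absolute value exceeds $\epsilon/2$ with probability at most $\delta$.

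There are $O(n(d2^d)^t)$ recursive calls, and $t=O(1+\log(n/\epsilon\delta))$. Rounding errors grow by a factor of at most $d$ per level. Hence $O(t+\log(n/\epsilon))$ bits of precision keep their total below $\epsilon/2$. \hfill$\Box$

\section*{5. Graphs of Large Girth}

From now on the external field is zero.

\hd{Theorem 4.} \emph{Suppose that $\lambda<1$. For the noisy copy of every zero-field $(d,J)$-system of girth at least $g\ge3$,}
\[
\E\Big|\log Z-n\log2-\sum_e\log\cosh K_e\Big|\le C\big(n\lambda^{g/4}+\sqrt n\big).
\]

For edge weights $w_e\in[-\theta,\theta]$, put $W(w)=2^{-n}\sum_\sigma\prod_e(1+w_e\sigma_e)$. The expression inside the absolute value is $\log W(t)$, where $t_e=\tanh K_e$. Let $\ell=\lfloor g/2\rfloor$, and let $\Gamma$ be the set of self-avoiding paths with $\ell$ edges. Then $|\Gamma|\le nd(d-1)^{\ell-1}$.

\hd{Lemma 4.} \emph{We have $|\log W(w)|\le C\sum_{\gamma\in\Gamma}\prod_{e\in\gamma}|w_e|$.}

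\hd{Proof.} Insert the edges one at a time. Inserting $e=(u,v)$ multiplies $W$ by $1+w_e\la\sigma_u\sigma_v\ra$, where the average is taken before the insertion. At that time $u$ and $v$ are at distance at least $g-1>\ell$. Fixing $\sigma_v=\pm$ gives opposite effective fields $\pm x$ at $u$, and $\la\sigma_u\sigma_v\ra=\tanh x$. The two conditions give the same estimate of depth $\ell+1$, so Lemma 3(b) bounds $|x|$. Now use $|\log(1+w_e\tanh x)|\le|x|/(1-\theta)$ and sum over $e$. \hfill$\Box$

\hd{Proof of Theorem 4.} We compare the law $P$ of the noise with a planted law, as in \cite{AC08}. Put $\kappa_e=\E t_e=b\tanh J_e$ and $q_e=\tanh^2J_e$, and let
\[
Q(\xi,\sigma)=P(\xi)\,\frac{2^{-n}\prod_e(1+t_e\sigma_e)}{W(\kappa)} .
\]
Under $Q$, the noise has density $L=W(t)/W(\kappa)$ with respect to $P$, and $\sigma$ has the Gibbs measure with weights $\kappa_e$. Given $\sigma$, the $t_e$ are independent with means
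\[
w_e(\sigma)=\frac{\kappa_e+q_e\sigma_e}{1+\kappa_e\sigma_e}\in[-\theta,\theta].
\]
Since $W$ is multilinear, Jensen's inequality bounds the relative entropy $D=\E_Q\log L\ge0$ by
\begin{equation}\label{kl}
D\le\E_Q\log W(w(\sigma))-\log W(\kappa).
\end{equation}

Fix $\gamma\in\Gamma$ and remove its edges. Its vertices are then at mutual distance at least $g-\ell\ge\ell$. Since $(d-1)|\kappa_e|\le\lambda<1$, Theorem 1 with $p=0$ applies to the weights $\kappa_e$. Use it to compare a configuration on some vertices of $\gamma$ with the opposite configuration. By symmetry, the conditional law of another vertex of $\gamma$ is uniform up to a factor $\exp(C\lambda^\ell)$. So the joint law on $\gamma$ is uniform up to a factor $\exp(C\ell\lambda^\ell)\le C$.

Now restore the edges. Each configuration on $\gamma$ then has probability at most $C2^{-\ell-1}\prod_{e\in\gamma}(1+\kappa_e\sigma_e)$. Therefore
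\[
\E_Q\prod_{e\in\gamma}|w_e(\sigma)|\le C\prod_{e\in\gamma}\frac{|\kappa_e+q_e|+|\kappa_e-q_e|}2=C\prod_{e\in\gamma}\max(|\kappa_e|,q_e)\le C\Big(\frac\lambda{d-1}\Big)^\ell .
\]
Lemma 4 and \eqref{kl} give $|\log W(\kappa)|\le Cn\lambda^\ell$ and $D\le Cn\lambda^\ell$.

Changing one $\xi_e$ changes $\log L$ by at most $2J$. The entropy inequality and the Azuma--Hoeffding bound give, for every $s>0$,
\[
s\,(\E_Q\log L-\E\log L)\le D+s^2J^2|E|/2 .
\]
Taking $s=\lambda^{\ell/2}$ yields $\E\log L\ge-Cn\lambda^{\ell/2}$. Also $\E\log L\le\log\E L=0$, and the variance of $\log L$ is at most $Cn$. \hfill$\Box$

\section*{6. Hardness of Approximation}

\hd{Theorem 5.} \emph{Suppose that $(d-1)b^2>1$ and $(d-1)b\,\theta>1$. There is $c>0$ such that, unless NP${}={}$RP, the following holds for every $g$. No randomized polynomial time algorithm approximates the partition function of the noisy copy within a factor $e^{cn}$, with probability at least $3/4$, for all zero-field $(d,J)$-systems of girth at least $g$. This is so even if the algorithm is also given the original system.}

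\medskip
As in \cite{Sl10,SS14}, we reduce from MAX-CUT using gadgets that prefer one of two opposite magnetizations. The noise makes the gadgets frustrated, and we do not determine their phases. We only prove that their free energy has a corner at zero field, and we design the reduction so that this is enough. Lemmas 5 and 6 adapt the quadratic replica coupling of Guerra and Toninelli \cite{GT04} and the interpolation of Franz and Leone \cite{FL03}.

By the hypotheses, there is a rational $J_0\in(0,J]$ such that
\[
\kappa=b\tanh J_0>\frac1{d-1},\qquad q=\tanh^2J_0<\frac1{d-1}.
\]
Define the positive constants
\[
c_0=\frac d{1+q}-(d-1),\qquad c_1=\frac12\Big(d-1-\frac d{1+\kappa}\Big),\qquad s_0=\frac{c_1}8 .
\]

Take $N$ vertices with $d$ \emph{slots} each. At every step, join two uniformly random free slots by an edge, with an independent weight $t_e=\xi_e\tanh J_0$. After $j$ steps we have a multigraph $G_j$ with $S_j=dN-2j$ free slots. We consider only those $j$ with $S_j\ge s_0N$. A slot carries the spin of its vertex. For configurations $\sigma,\tau$, put
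\[
M=\frac1{S_j}\sum_{i\text{ free}}\sigma_i,\qquad R=\frac1{S_j}\sum_{i\text{ free}}\sigma_i\tau_i .
\]

Let $m>0$ be a small rational number, and let $N$ and $mN$ be even integers. The constants $C$ in Lemmas 5 and 6 do not depend on $m$. Put $\mu=m/(1+\kappa)$, $u=\kappa\mu$, $\Delta=Nm^3+\log N$, and
\[
Y_j=2^{-N}\sum_{\sigma:\ \sum_v\sigma_v=mN}\ \prod_{e\in G_j}(1+t_e\sigma_e)\prod_{i\text{ free}}(1+u\sigma_i).
\]
Let $\la\cdot\ra_j$ average over independent samples $\sigma,\tau$ from the corresponding Gibbs measure. We compare $\log Y_j$ with
\[
A_j=\frac N2\big((d-1)m^2-d\mu^2\big)-j\kappa\mu^2\ \ge\ A_{dN/2}=c_1m^2N .
\]

\hd{Lemma 5.} \emph{There is $\alpha>0$ such that, for all small $m$,}
\[
\log\E\big[Y_j^2\,\la e^{\alpha NR^2}\ra_j\big]\le2A_j+C\Delta .
\]

\hd{Proof.} Let $\nu$ be the empirical law of $(\sigma_v,\tau_v)$. Its two marginals have mean $m$, so it is determined by $r=N^{-1}\sum_v\sigma_v\tau_v$. Let $D(\nu)$ be its entropy relative to the uniform law. At most $4^Ne^{-ND(\nu)}$ pairs have type $\nu$.

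Generate $G_j$ by listing the slots in random order and pairing the first $2j$ consecutively. For fixed $(\sigma,\tau)$, the list of spin pairs is an independent uniform sequence conditioned on having type $\nu$. That event has probability at least $(dN+1)^{-4}e^{-dND(\nu)}$. In the rest of this proof, $\sigma,\tau,\sigma',\tau'$ are single spins and $\Av$ is their uniform average. After averaging over $t_e$, a free slot and an edge contribute the factors
\[
P_1=(1+u\sigma)(1+u\tau),\qquad P_2=1+\kappa\sigma\sigma'+\kappa\tau\tau'+q\,\sigma\tau\sigma'\tau'.
\]

Let $\gamma,y$ be any real numbers and $\chi=\mu(\sigma+\tau)+\gamma\sigma\tau$. Given $r$ and $R$, the sum of $\chi$ over all slots and the sum of $y\sigma\tau$ over the free slots are fixed. Multiply and divide by their exponentials, and then drop the conditions on the sequence. This shows that the pairs with given $(r,R)$ contribute at most $(dN+1)^4e^{N\Psi}$ to $\E Y_j^2$, where $s=S_j/N$ and
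\[
\Psi=(d-1)D(\nu)-d(2\mu m+\gamma r)-syR+s\log\Av\big[P_1e^{\chi+y\sigma\tau}\big]+\frac jN\log\Av\big[P_2e^{\chi+\chi'}\big].
\]
There are at most $(dN+1)^2$ values of $(r,R)$. So it suffices to choose $\gamma,y$ with $\Psi\le2A_j/N+Cm^3-\alpha R^2$. Let $r_0$ and $\epsilon$ be small constants.

\hd{Case 1.} $|r|\le r_0$. Take $\gamma=r/(1+q)$ and $y=\epsilon R$. Up to errors $O(m^3+|r|^3+|y|^3)$, the entropy $D(\nu)$ and the two logarithms are
\[
m^2+\frac{r^2}2,\qquad 2u\mu+\mu^2+\frac{(\gamma+y)^2}2,\qquad 2(1+\kappa)\mu^2+(1+q)\gamma^2 .
\]
Recall that $s+2j/N=d$. The terms in $m,\mu,u$ add up to $2A_j/N$. The terms in $r,\gamma$ alone add up to at most
\[
\frac{d-1}2r^2-d\gamma r+\frac d2(1+q)\gamma^2=-\frac{c_0}2r^2 .
\]
The terms containing $y$ are
\[
s\big(-yR+\gamma y+y^2/2\big)\le\frac s2\big(-\epsilon R^2+\epsilon r^2+\epsilon^2R^2\big).
\]
The error is at most $C(m^3+r_0r^2+\epsilon^3R^2)$. For $r_0$ and $\epsilon$ small enough, we get $\Psi\le2A_j/N+Cm^3-\epsilon s_0R^2/4$.

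\hd{Case 2.} $|r|>r_0$. Take $y=0$, and first put $m=0$. Then $D(\nu)=I(r)$, where $I(r)=\sup_x(xr-\log\cosh x)\ge r^2/2$. The two averages are $\cosh\gamma$ and $\cosh^2\gamma+q\sinh^2\gamma$. Bonami's two-point inequality \cite{Bo70} gives
\[
\cosh^2\gamma\le\cosh^2\gamma+q\sinh^2\gamma\le\cosh\big((1+q)\gamma\big)^{2/(1+q)}.
\]
With $x=(1+q)\gamma$, it follows that
\[
\Psi\le(d-1)I(r)-\frac d{1+q}\,(xr-\log\cosh x).
\]
The infimum of the right side over $x$ is $-c_0I(r)\le-c_0r_0^2/2$. By compactness, we can achieve $\Psi\le-c_0r_0^2/4$ with $\gamma$ in a bounded interval that does not depend on $r$. For such $\gamma$, the function $\Psi$ is uniformly continuous in $\nu,m,\mu,u$. So $\Psi\le-c_0r_0^2/8$ for all small $m$.

Since $A_j\ge0$ and $|R|\le1$, we may take $\alpha=\min(\epsilon s_0/4,\ c_0r_0^2/8)$. \hfill$\Box$

\medskip
Let $W_j=2^{-N}\sum_\sigma\prod_{e\in G_j}(1+t_e\sigma_e)$, with no constraint and no slot factors. Let $\la\cdot\ra_j^0$ be its Gibbs average.

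\hd{Lemma 6.} \emph{There is $c_2>0$ such that, for infinitely many even $N$, some $j$ with $S_j\ge s_0N$ satisfies $\E\la M^2\ra_j^0\ge c_2$.}

\hd{Proof.} Put $L_j=2(A_j-\E\log Y_j)+C_1\Delta$, with $C_1$ a large constant. By Lemma 5 and Jensen's inequality,
\begin{equation}\label{ov}
L_j\ge\alpha N\,\E\la R^2\ra_j+\Delta .
\end{equation}
Joining the free slots $i,i'$ with weight $t$ gives $Y_{j+1}/Y_j=(1+X)/(1-u^2)^2$, where
\[
\begin{split}
X&=\big\la(1+t\sigma_i\sigma_{i'})(1-u\sigma_i)(1-u\sigma_{i'})\big\ra_j-1\\
&=tu^2-u(1+t)\big(\la\sigma_i\ra_j+\la\sigma_{i'}\ra_j\big)+(t+u^2)\la\sigma_i\sigma_{i'}\ra_j .
\end{split}
\]
Since $1+X$ is bounded away from zero, $\log(1+X)\ge X-CX^2$. We may take $i,i'$ independent at a cost of $O(1/N)$. Using $u(1+\kappa)=\kappa m$, we then have
\[
\begin{split}
\E X&\ge\kappa u^2-\kappa m^2+\kappa\,\E\la(M-m)^2\ra_j,\\
\E X^2&\le C\,\E\big[u^4+u^2\la R\ra_j+\la R^2\ra_j\big]\le C\big(m^4+\E\la R^2\ra_j\big).
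\end{split}
\]
Also $-2\log(1-u^2)\ge2u^2$, and $(2+\kappa)u^2-\kappa m^2=-\kappa\mu^2=A_{j+1}-A_j$. Together with \eqref{ov}, these give
\[
L_{j+1}+2\kappa\,\E\la(M-m)^2\ra_j\le(1+C/N)L_j .
\]
Stirling's formula gives $\log Y_0=N(-m^2/2+dum-du^2/2)+O(\Delta)=A_0+O(\Delta)$. So $L_0\le C\Delta$. Iterating the inequality, and then summing it, we obtain
\[
L_j\le C\Delta,\qquad\sum_{j:\ S_{j+1}\ge s_0N}\E\la(M-m)^2\ra_j\le C\Delta .
\]

Fix $m$ small enough and let $N$ be large. Then some $j$ with $s_0N\le S_j\le2s_0N$ has $\E\la(M-m)^2\ra_j\le C\Delta/N\le m^2$. Hence $\E\la M\ra_j\le2m$. Remove the slot factors by Jensen's inequality, and drop the constraint on $\sigma$. This gives
\[
\E\log W_j\ge\E\log Y_j-uS_j\,\E\la M\ra_j\ge(c_1-4s_0)m^2N-C\Delta\ge c_1m^2N/4 .
\]
On the other hand $W_0=1$, and $\log(1+x)\le x$ gives $\E\log W_{l+1}-\E\log W_l\le\kappa\,\E\la M^2\ra_l^0$. So some $l<j$ has $\E\la M^2\ra_l^0\ge c_1m^2/(2d\kappa)$. \hfill$\Box$

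\medskip
A \emph{gadget} is a graph on $N$ vertices with all inverse temperatures equal to $J_0$, together with $S$ free slots. At each vertex, the degree plus the number of free slots is at most $d$. Let $Z_N(h)$ be the partition function of its noisy copy with field $h$ on every free slot. Put
\[
\pi_N(h)=\frac1S\,\E\log\frac{Z_N(h)}{Z_N(0)} .
\]
This function is even, convex and $1$-Lipschitz. By the Efron--Stein inequality, $\log(Z_N(h)/Z_N(0))$ has variance at most $CN$.

\hd{Lemma 7.} \emph{There is a sequence of gadgets, with $N$ and the girth tending to infinity, with $S\ge s_0N/2$ divisible by $3$, such that $\pi_N$ converges to a convex function $\pi$ with $m_*:=\pi'(0+)\in(0,1]$.}

\hd{Proof.} Take $j$ from Lemma 6. With probability at least $c_2/2$ over $G_j$, the noise average of $\la M^2\ra_j^0$ is at least $c_2/2$. The expected number of cycles of any fixed length in a random pairing is bounded. So we can fix such a $G_j$ in which at most $\sqrt N$ edges lie on cycles shorter than $g_N$, where $g_N\to\infty$ slowly.

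Let $c_3=\sqrt{c_2}/2$. Since $|M|\le1$ and the Gibbs measure is symmetric, the event $M\ge c_3$ has mean Gibbs probability at least $c_2/8$. So with probability at least $c_2/16$ over the noise, its Gibbs probability is at least $c_2/16$. In that case $\log(Z_N(h)/Z_N(0))\ge c_3hS-C$ for all $h>0$. Chebyshev's inequality now gives $\pi_N(h)\ge c_3h-O(N^{-1/2})$.

Delete the edges on short cycles, and discard at most two slots. This changes $\pi_N(h)$ by $o(1)$. Finally pass to a subsequence along which $\pi_N$ converges. \hfill$\Box$

\hd{Proof of Theorem 5.} For a cubic graph $H$ on $k$ vertices, put
\[
\mathrm{OPT}=\max_{x\in\{\pm1\}^k}\ \sum_{(a,a')\in H}(-x_ax_{a'})\ \ge0 .
\]
MAX-CUT is APX-hard on cubic graphs \cite{AK00}. So there is $\eta>0$ such that estimating OPT within $\eta k$ is NP-hard.

Take one copy of a gadget from Lemma 7 for each vertex $a$ of $H$. Order the free slots of each copy uniformly and independently, and cut the list into three equal blocks, one for each edge at $a$. For each edge of $H$, join the two blocks position by position. Give these \emph{links} a small rational inverse temperature $-\omega$, and put $h=b\omega$.

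Let $Z$ be the partition function of the noisy copy. Let $U(\sigma)=-\omega\sum_{\text{links}}\xi_e\sigma_e$, and let $M_a$ be the slot magnetization of copy $a$. Let $\E'$ average over the orders and the noise on the links. A transposition in one order changes $U$ by at most $4\omega$. So for fixed $\sigma$, by the Azuma--Hoeffding bound,
\begin{equation}\label{mf}
\E'U=-\frac{hS}3\sum_{(a,a')\in H}M_aM_{a'},\qquad\log\E'e^U\le\E'U+C\omega^2Sk .
\end{equation}
We claim that $\E\log Z$ is close to
\[
T=k\,\E\log Z_N(0)+\frac{hS}3\,m_*^2\,\mathrm{OPT}.
\]

For the upper bound, move each $M_a$ to the nearest point of $[-m_*,m_*]$. A multilinear function on a cube is largest at a corner, so
\[
-\frac13\sum_{(a,a')\in H}M_aM_{a'}\le\frac13m_*^2\,\mathrm{OPT}+\sum_a(|M_a|-m_*)_+ .
\]
Moreover $e^{hS(|M|-m_*)_+}\le1+2e^{-hSm_*}\cosh(hSM)$. Jensen's inequality for $\E'$ and \eqref{mf} give
\[
\begin{split}
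\E\log Z&\le T+C\omega^2Sk+k\,\E\log\Big(1+2e^{-hSm_*}\frac{Z_N(h)}{Z_N(0)}\Big)\\
&\le T+Sk\big(C\omega^2+\pi(h)-hm_*+o(1)\big).
\end{split}
\]
The last step uses the variance bound. Here $o(1)\to0$ as $N\to\infty$, uniformly in $H$.

For the lower bound, let $x$ attain OPT. Apply Jensen's inequality under the product of the Gibbs measures of the copies, with slot field $h^2x_a$ in copy $a$. Since $Z_N(\pm h^2)\ge Z_N(0)$ and $\E\la M_a\ra=x_a\pi_N'(h^2)$,
\[
\E\log Z\ge k\,\E\log Z_N(0)-h^2Sk+\frac{hS}3\,\pi_N'(h^2)^2\,\mathrm{OPT}\ge T-Sk\big(h^2+o(1)\big).
\]
Here we used $\pi_N'(h^2)\ge\pi_N(h^2)/h^2\ge m_*-o(1)$.

Put $\delta=\eta hm_*^2/3$. As $\omega\to0$ we have $C\omega^2+h^2+\pi(h)-hm_*=o(h)$. Fix $\omega\le J$ so that this sum is at most $\delta/5$, and put $c=\delta s_0/8$. Neither choice depends on $g$.

Now fix $g\ge3$, take gadgets of girth at least $g$, and delete all links on cycles shorter than $g$. A given link is deleted with probability $O_g(1/S)$. To see this, explore from it up to distance $g$, revealing the orders only as needed. A short cycle can close only if a slot reached through a link falls within distance $g$, inside its copy, of a vertex already seen. There are $O_g(1)$ such slots, and each is uniform among $S-O_g(1)$ candidates. So the deletions change $\log Z$ by $O_g(k)$ in mean. They do not depend on the noise, so the result is the noisy copy of a $(d,J)$-system of girth at least $g$.

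By bounded differences, the variance of $\log Z$ is at most $CkN$. Hence, for a large constant $N$, the logarithm of the final partition function is within $\delta Sk/2$ of $T$ with probability at least $0.95$. The system has $n=kN$ vertices, and $cn\le\delta Sk/4$. The gadget, and rational approximations of $\E\log Z_N(0)$ and $m_*$, are constants of the reduction. An algorithm as in the theorem would therefore estimate OPT within $\eta k$ with probability at least $0.7$. This puts NP inside BPP, which implies NP${}={}$RP. \hfill$\Box$

\hd{Corollary 1.} \emph{Let $(d-1)b^2>1$, and consider the following statement. For every $\epsilon>0$ there are $g$ and a polynomial time algorithm that, for every zero-field $(d,J)$-system of girth at least $g$, approximates the partition function of the noisy copy within $e^{\epsilon n}$ with probability at least $3/4$. The statement is true if $(d-1)b\tanh J<1$. Unless NP${}={}$RP, it is false if $(d-1)b\tanh J>1$.}

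\hd{Proof.} In the first case $\theta<b$, so $\lambda<1$. Use Theorem 4 and Markov's inequality for large $n$, and direct summation for bounded $n$. The second case is Theorem 5. \hfill$\Box$

\section*{7. Conclusions and Discussions}

The condition $(d-1)\tanh J<1$ is sharp only in the absence of noise. Suppose that $(d-1)b^2>1$ and NP${}\ne{}$RP. By Theorems 3 and 5, the critical value of $(d-1)\tanh J$ for a smoothed FPTAS lies between
\[
\frac1b\Big(1+\frac{1-b^2}{(d-1)b^2}\Big)^{-1/2}\qquad\text{and}\qquad\frac1b .
\]
The ratio of these bounds is always less than $\sqrt2$, and it is $1+O(1/d)$ for fixed $p$. By Corollary 1, the upper value is exact for the free energy of zero-field systems of large girth.

Two questions remain. Theorems 2 and 4 suggest that a smoothed FPTAS exists for all graphs and fields whenever $\lambda<1$, but we have not proved this. We also have no hardness result when $(d-1)b^2\le1$. In that range the spin glass line $(d-1)\tanh^2J=1$ is reached no later than the ferromagnetic line, and our gadgets are not available.

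\end{document}
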